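# Minimax Estimation of a Sharp Edge Between Two Besov Functions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate the edge of a planar image observed in Gaussian white noise of level $n^{-1/2}$ after a known blur of order $\alpha\ge0$. The edge is the graph of a Hölder function of smoothness $\gamma>1$, and the jump across it is bounded below. On each side, the image is only known to lie in a sufficiently large ball of $B^s_{p,q}$, with $s>0$ and $1\le p,q\le\infty$. We determine the minimax rate in supremum norm, including logarithmic factors, for all these parameter values.

Without blur, the classical rate $(\log n/n)^{\gamma/(\gamma+1)}$ holds if and only if $sp\ge1+1/\gamma$. For $1<sp<1+1/\gamma$ the pieces can conceal the edge, and the rate is $n^{-\gamma^2(sp-1)/(\gamma+1)}$, which is slower than every two point lower bound. The rate is logarithmic when $sp=1$ and $q<\infty$, and the edge is not identifiable in the remaining cases. Over finitely many classes with $sp>1$, one can adapt to the smoothness of the edge or to that of the pieces, but adapting to both can cost a power of $n$.

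*Keywords:* Adaptive estimation; Besov space; Deconvolution; Edge estimation; Minimax rate; Sharp change point problem.

## 1. Introduction

Wavelet methods are used both to estimate spatially inhomogeneous functions and to locate singularities. Park and Kim (2004) combine these two tasks. They locate a sharp change point, in the sense of Raimondo (1998), with boundary wavelets, and they estimate a function that has a jump between two Besov pieces. On the line, Besov pieces with $sp>1$ are continuous and cannot imitate a jump. In the plane, pieces with $sp<2$ can imitate a short edge down to a very fine resolution, and they can also cancel one. This raises the question of when, and how accurately, an edge between two Besov functions can be located.

Suppose that we observe

$$dY(x)=(Kg)(x)\,dx+n^{-1/2}dW(x),\qquad x=(y,z)\in\mathbb R^2,\tag{1}$$

where $dW$ is standard Gaussian white noise and

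$$g=f+AH_\phi,\qquad H_\phi(y,z)=1\{z>\phi(y)\}.$$

The edge $\phi$, the background $f$ and the contrast $A$ are unknown. The convolution operator $K$ is known and smooths by $\alpha\ge0$ derivatives. The case $\alpha=0$ includes direct observation of a jump, while $\alpha>0$ gives cusps and kinks.

For directly observed images with smooth grey levels and an edge of smoothness $\gamma$, Korostelev and Tsybakov (1993) obtained the Hausdorff rate $(\log n/n)^{\gamma/(\gamma+1)}$. Wang (1998) estimated jump and cusp curves by wavelets. On the line, Goldenshluger, Tsybakov and Zeevi (2006) showed that smoothness away from the change point improves the rate $n^{-1/(1+2\alpha)}$ of Raimondo and of Park and Kim when $\alpha>1/2$. It does not affect the exponent when $\alpha\le1/2$; see also Goldenshluger et al. (2008). Goldenshluger and Zeevi (2006) treated blurred convex boundaries and asked how the optimal rate depends on the smoothness of the intensity.

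In this paper we find the minimax rate for Hölder edges with $\gamma>1$, for every $\alpha\ge0$ and all Besov indices $s>0$, $1\le p,q\le\infty$. The regularity of the pieces turns out to affect the exponent for every $\alpha$, even without blur. To our knowledge, the threshold $sp=1+1/\gamma$ and the rates below it are new.

Below the threshold, the least favorable images hide the edge along a random curve. We analyze them through the overlap of two independent paths. This idea was used for detection by Arias-Castro et al. (2008), and for bands around Hölder curves, up to logarithms, by Arias-Castro, Candès and Durand (2011). Our overlap bound follows the local nondeterminism argument of Berman (1973).

Section 2 defines a two step estimator and states the minimax rates. Section 3 treats adaptation, and Section 4 gives examples. All proofs are in Section 5.

## 2. Sharp edge detection

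### 2.1. Sharp edge problem

We assume that $K$ is a real convolution operator whose Fourier multiplier satisfies

$$C_K^{-1}(1+|\xi|)^{-\alpha}\le|\hat K(\xi)|\le C_K(1+|\xi|)^{-\alpha}.\tag{2}$$

For example, $\hat K(\xi)=\{(1+\xi_1^2)^{1/2}+i\xi_2\}^{-\alpha}$ turns the step $1\{z>0\}$ into a function that behaves like $z_+^\alpha/\Gamma(\alpha+1)$ near zero. This is a sharp change of order $\alpha$.

Let $s>0$, $1\le p,q\le\infty$ and $k=\lfloor s\rfloor+1$. Write $\omega_k(u,t)_p$ for the $k$th modulus of smoothness in $L^p(\mathbb R^2)$, and put

$$\|u\|_{B^s_{p,q}}=\|u\|_p+\big\|\{2^{js}\omega_k(u,2^{-j})_p\}_{j\ge0}\big\|_{\ell^q}.$$

Fix $a,L,R>0$ and $\gamma>1$, and let $\gamma_0$ be the largest integer smaller than $\gamma$. The class $\mathcal G=\mathcal G(\gamma,s,p,q)$ consists of the triples $(\phi,f,A)$ with the following properties.

(a) $\phi\in\Sigma_\gamma$. This means that $\phi:\mathbb R\to[-1/2,1/2]$, that $|\phi^{(i)}|\le L$ for $1\le i\le\gamma_0$, and that $|\phi^{(\gamma_0)}(y)-\phi^{(\gamma_0)}(y')|\le L|y-y'|^{\gamma-\gamma_0}$.

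(b) $f$ and $A$ belong to $L^2(\mathbb R^2)$ and have $B^s_{p,q}$ norm at most $R$.

(c) $A\ge a$ almost everywhere on $Q=[0,1]\times[-1,1]$.

Throughout, $R$ is large enough that some $A_0\in C_c^\infty$ with $A_0=a$ on $Q$ satisfies (b). With $\|\phi\|=\sup_{[0,1]}|\phi|$, the minimax risk is

$$\mathcal M_n(\mathcal G)=\inf_{\hat\phi}\sup_{\mathcal G}E\|\hat\phi-\phi\|.$$

Put $\nu=1+2\alpha+1/\gamma$. For $sp>1$, which includes $p=\infty$, define

$$\lambda=\begin{cases}\gamma(sp-1)&\text{if }sp\le1+1/\gamma,\\[2pt] \min\Big\{\gamma,\ \dfrac{1+s-1/p}{1+1/(\gamma p)}\Big\}&\text{if }sp>1+1/\gamma.\end{cases}$$

Thus $\lambda-1$ has the sign of $sp-1-1/\gamma$. Informally, a displacement of the edge by $r^\lambda$ can be concealed at all scales coarser than $r$. Finally, let $\nu'=2+1/\gamma+(2\alpha-1)/\lambda$ and

$$\delta_n=\begin{cases}n^{-\lambda/\nu}&\text{if }\lambda<1,\\ (\log n/n)^{1/\nu}&\text{if }\lambda=1,\text{ or if }\lambda>1\text{ and }\alpha<1/2,\\ n^{-1/\nu}&\text{if }\lambda>1\text{ and }\alpha=1/2,\\ (\log n/n)^{1/\nu'}&\text{if }\lambda>1\text{ and }\alpha>1/2.\end{cases}\tag{3}$$

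### 2.2. Sharp edge detection

Let $\psi$ be an even $C^\infty$ function, supported in $[-2,2]$ and equal to one on $[-1,1]$, such that

$$\int_0^\infty t^i\psi(t)\,dt=0,\qquad i=0,\dots,k-1.$$

Each half of $\psi$ has vanishing moments, like the boundary wavelets of Park and Kim (2004). The halves join smoothly, so that $K$ can be inverted on the resulting test functions, as in the probe method of Goldenshluger, Tsybakov and Zeevi (2006).

Take $w\in C_c^\infty(0,1)$ with $w\ge0$ and $\int w=1$. For an interval $I=[y_I,y_I+h]$, a smooth curve $P$ and a scale $\rho$, define

$$T_{I,P,\rho}(y,z)=w\Big(\frac{y-y_I}{h}\Big)\psi\Big(\frac{z-P(y)}{\rho}\Big),\qquad \hat\Delta(I,P,\rho)=\int (K^*)^{-1}T_{I,P,\rho}\,dY.$$

This statistic is Gaussian with mean $\Delta(I,P,\rho)=\langle g,T_{I,P,\rho}\rangle$.

Lemma 4 in Section 5 provides a constant $c_0\le1$. It also provides, for each $I$ and $\epsilon$, a finite set of smooth curves containing an $\epsilon$-approximation $\varphi_{I,\epsilon}$ on $I$ of every $\varphi\in\Sigma_\gamma$. Let $\mathcal I(D)$ be the partition of $[0,1]$ into intervals of length $h(D)=1/\lceil c_0^{-1}D^{-1/\gamma}\rceil$.

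The first step checks that a jump is present along a candidate curve. A curve $\varphi\in\Sigma_\gamma$ passes if

$$\frac1{|\mathcal R_1|}\sum_{\rho\in\mathcal R_1}\rho^{-1}\hat\Delta(I,\varphi_{I,\rho/4}+\rho/2,\rho)\ge\frac{a\,h(D_1)}8\quad\text{for all }I\in\mathcal I(D_1).\tag{4}$$

The parameters are as follows.

- If $\lambda<1$, then $\mathcal R_1=\{r_1\}$, $r_1=C_1n^{-1/\nu}$ and $D_1=C_2r_1^\lambda$.
- If $\lambda\ge1$, then $\mathcal R_1=\{r_1\}$, $r_1=C_1(\log n/n)^{1/\nu}$ and $D_1=C_2r_1$.
- If $sp=1$ and $q<\infty$, then $\mathcal R_1=\{2^{-j}:J\le j<2J\}$, $J=\lfloor(\log_2n)/(4\nu)\rfloor$ and $D_1=C_2(\log n)^{-\gamma p/q}$.

The second step is used only when $\lambda>1$ and $\alpha\ge1/2$. It checks that the edge lies between two translates of the candidate. Let $D_2=C_3\delta_n$ and $r_2=c_1D_2^{1/\lambda}$. Take $\mathcal R_2=\{r_2\}$ if $\alpha>1/2$, and let $\mathcal R_2$ consist of all $2^{-j}\in[2D_1,r_2]$ if $\alpha=1/2$. A curve satisfying (4) passes if, for both signs,

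$$\pm\sum_{\rho\in\mathcal R_2}\hat\Delta(I,\varphi_{I,D_2/8}\pm D_2/4,\rho)>0\quad\text{for all }I\in\mathcal I(D_2).\tag{5}$$

The estimator $\hat\phi$ is any curve that passes the steps used, and it is zero if there is none. Only finitely many inequalities are tested, so the choice can be made measurably.

**Theorem 1** *Assume (2), and let $\alpha\ge0$, $\gamma>1$ and $sp>1$. Then*

$$\mathcal M_n(\mathcal G)\asymp\delta_n,$$

*where $\asymp$ means that the ratio stays bounded away from zero and infinity. The estimator $\hat\phi$ attains this rate for suitable $C_1,C_2,C_3$ and $c_1$.*

The next theorem covers the remaining Besov indices.

**Theorem 2** *Assume (2), and let $\alpha\ge0$ and $\gamma>1$.*

1. *If $sp=1$ and $q<\infty$, then $\mathcal M_n(\mathcal G)\asymp(\log n)^{-\gamma p/q}$, and $\hat\phi$ attains this rate for suitable $C_2$.*
2. *If $sp<1$, or if $sp=1$ and $q=\infty$, then $g$ does not determine $\phi$ on $[0,1]$, and $\inf_n\mathcal M_n(\mathcal G)>0$.*

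**Remark 1** The lower bounds use the fixed contrast $A_0$ and uniformly bounded backgrounds. The slow rates therefore persist for bounded images with known contrast. On the other hand, $1+1/\gamma<2$, so the classical rate also holds for some classes with unbounded pieces.

**Remark 2** For $\lambda<1$, no two point argument gives the rate. Suppose that two members of $\mathcal G$ have edges at distance at least $C_2r^\lambda$, with $r$ small. By Section 5.1, a single test function then separates them, and $n\|K(g-g')\|_2^2\ge cnr^{sp+2\alpha}$. Two point bounds thus stop at $n^{-\lambda/(sp+2\alpha)}$, which is polynomially smaller than $\delta_n$.

**Remark 3** In estimating the regression function, Park and Kim (2004) use that the interval between the true and estimated jump points is negligible. Its planar analogue is the area $\int_0^1|\hat\phi-\phi|$. For $\alpha=0$ and $\lambda<1$, Section 5.3 shows that the minimax risk for this area is at least $cn^{-\gamma(sp-1)}$. When $s$ is close to $1/p$, this exceeds $n^{-s/(s+1)}$, the usual squared error rate for an image without an edge. That step of their argument therefore has no planar counterpart for such pieces.

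## 3. Adaptive estimation

The estimator depends on the smoothness of the edge and on that of the pieces. The next theorem shows that knowledge of either one can be dispensed with, but in general not knowledge of both. Let $\mathcal G_i=\mathcal G(\gamma_i,s_i,p_i,q_i)$ be classes with $\gamma_i>1$, $s_ip_i>1$ and the same known $a,L,R$. Write $\nu_i$, $\lambda_i$ and $\delta_{n,i}$ for the quantities of Section 2.1.

**Theorem 3** *Assume (2).*

1. *Suppose that finitely many classes $\mathcal G_i$ share either $\gamma$ or $(s,p,q)$. Then one estimator has maximal risk $O(\delta_{n,i})$ on $\mathcal G_i$ for every $i$.*
2. *Suppose that $\gamma_1<\gamma_2$ and $1+1/\gamma_2\le s_2p_2<1+1/\gamma_1\le s_1p_1$. Then $\mathcal M_n(\mathcal G_1)$ and $\mathcal M_n(\mathcal G_2)$ are both $O\{(\log n/n)^{1/\nu_1}\}$, whereas*

$$\mathcal M_n(\mathcal G_1\cup\mathcal G_2)\ge cn^{-\theta},\qquad\theta=\frac{\gamma_1(s_2p_2-1)}{s_2p_2+2\alpha}<\frac1{\nu_1}.$$

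In the second part, a rough edge on a smooth background cannot be distinguished from a smooth edge on a rough background.

## 4. Examples

Table 1 gives the rates for edges with $\gamma=2$ and Sobolev pieces, that is, $p=q=2$.

| Smoothness of pieces | Jump, $\alpha=0$ | Cusp, $\alpha=1/2$ | Kink, $\alpha=1$ |
|---|---|---|---|
| $s<1/2$ | not identifiable | not identifiable | not identifiable |
| $s=1/2$ | $(\log n)^{-2}$ | $(\log n)^{-2}$ | $(\log n)^{-2}$ |
| $1/2<s<3/4$ | $n^{-4(2s-1)/3}$ | $n^{-4(2s-1)/5}$ | $n^{-4(2s-1)/7}$ |
| $s=3/4$ | $(\log n/n)^{2/3}$ | $(\log n/n)^{2/5}$ | $(\log n/n)^{2/7}$ |
| $3/4<s<2$ | $(\log n/n)^{2/3}$ | $n^{-2/5}$ | $(\log n/n)^{(2s+1)/(5s+5)}$ |
| $s\ge2$ | $(\log n/n)^{2/3}$ | $n^{-2/5}$ | $(\log n/n)^{1/3}$ |

Table 1: Minimax rates for $\gamma=2$ and $p=q=2$.

To illustrate Theorem 3, take $\alpha=0$ and $p=q=2$, with $(\gamma_1,s_1)=(2,1)$ and $(\gamma_2,s_2)=(4,5/8)$. The two minimax rates are $(\log n/n)^{2/3}$ and $(\log n/n)^{4/5}$. Yet every estimator has maximal risk at least $cn^{-2/5}$ on one of the two classes.

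## 5. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, or on numbered constants that have not yet been fixed. We take $n$ large.

Fix an integer $m\ge\max(\alpha,\gamma)$ and a kernel $\eta\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m$. Fix also $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$.

### 5.1. Upper bounds in Theorems 1 and 2

**Lemma 4**

1. *There is $c_0\in(0,1]$ with the following property. If $\phi,\varphi\in\Sigma_\gamma$ and $\|\phi-\varphi\|\ge D$, then $|\phi-\varphi|\ge D/2$ throughout some $I\in\mathcal I(D)$.*
2. *Let $I\subset[0,1]$ have length $h$, and let $0<\epsilon\le1/2$. There is a set of at most $\exp\{C(h\epsilon^{-1/\gamma}+\log(1/\epsilon))\}$ smooth curves $P$ such that every $\varphi\in\Sigma_\gamma$ is within $\epsilon$ of one of them on $I$. These curves satisfy $|P^{(i)}|\le C(i)\,\epsilon^{(1-i)/\gamma}$ for $i\ge1$.*

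*Proof.* Let $u=\phi-\varphi$ and $d=\|u\|\le1$. Each $y\in[0,1]$ lies in a subinterval of $[0,1]$ of length $d^{1/\gamma}$. On that subinterval, the Taylor polynomial of $u$ at $y$ is bounded by $Cd$. Markov's inequality for polynomials gives $|u'(y)|\le Cd^{1-1/\gamma}$. Hence $u$ varies by at most $Cc_0d$ on an interval of $\mathcal I(D)$ containing a maximizer of $|u|$. This proves the first part.

For the second part, write $\varphi(y_I+ht)$ as its Taylor polynomial at $t=0$ plus $h^\gamma$ times a member of a fixed Hölder ball on $[0,1]$. Such a ball has $\epsilon$-entropy at most $C\epsilon^{-1/\gamma}$ in supremum norm (Kolmogorov and Tikhomirov, 1961). The polynomials contribute $C\log(1/\epsilon)$ to the entropy. We therefore obtain an $\epsilon/2$-net on $I$ of the stated size, with elements in $\Sigma_\gamma$.

Convolve each element with $\eta$ at bandwidth $c\epsilon^{1/\gamma}$. This changes it by at most $\epsilon/2$, and the derivative bounds follow from $|\varphi'|\le L$. ∎

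Put $\Omega(\rho)=\omega_k(f,\rho)_p+\omega_k(A,\rho)_p$, so that $\Omega(\rho)\le C\rho^s$.

**Lemma 5** *Let $I\subset[0,1]$ have length $h$, let $\rho\le\min(h,1/2)$, and put $B(\rho)=C(h\rho)^{1-1/p}\Omega(\rho)$.*

1. *If $0<\epsilon\le\pm(P-\phi)\le\rho$ on $I$, then $\pm\Delta(I,P,\rho)\ge ah\epsilon-B(\rho)$. If $|P-\phi|\ge2\rho$ on $I$, then $|\Delta(I,P,\rho)|\le B(\rho)$.*
2. *If $|P^{(i)}|\le C\rho^{1-i}$ for $1\le i\le m$, then $\operatorname{Var}\hat\Delta(I,P,\rho)\le Cn^{-1}h\rho^{1-2\alpha}$. If $\alpha=1/2$, the sum of these statistics over $M$ distinct dyadic scales satisfying the same conditions has variance at most $Cn^{-1}Mh$.*

*Proof.* Write $T=T_{I,P,\rho}$. By the vanishing moments of $\psi$, we have $TH_P=\rho^k\partial_z^k\tilde T$ for a bounded function $\tilde T$ supported on a set of area at most $2h\rho$.

For $u\in L^p$, Steklov averaging in $z$ gives a function $u_1$ with

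$$\|u-u_1\|_p+\rho^k\|\partial_z^ku_1\|_p\le C\omega_k(u,\rho)_p$$

(DeVore and Lorentz, 1993, Chapter 6). Integration by parts and Hölder's inequality yield

$$|\langle u,TH_P\rangle|\le|\langle u-u_1,TH_P\rangle|+\rho^k|\langle\partial_z^ku_1,\tilde T\rangle|\le C(h\rho)^{1-1/p}\omega_k(u,\rho)_p.$$

The same bound holds for $T(1-H_P)$. Now

$$\Delta=\langle f,T\rangle+\langle A,TH_P\rangle+\langle A(H_\phi-H_P),T\rangle.$$

The first two terms contribute at most $B(\rho)$ in absolute value. If $\epsilon\le\pm(P-\phi)\le\rho$, then $A\ge a$ and $\psi((z-P)/\rho)=1$ between the two curves. This gives the first claim. If $|P-\phi|\ge2\rho$, then $g$ equals $f$ throughout the support of $T$, or $f+A$ throughout it. This gives the second claim.

For the variance, let $\|\cdot\|_{(t)}$ be the $L^2$ Sobolev norm of order $t$. By (2), the variance is at most $Cn^{-1}\|T\|_{(\alpha)}^2$. The derivatives of $T$ of order $i\le m$ are $O(\rho^{-i})$ and are supported on a set of area $O(h\rho)$. Thus $\|T\|_{(i)}^2\le Ch\rho^{1-2i}$, and interpolation gives the bound at order $\alpha$.

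For $\alpha=1/2$, note that $\sum_\rho\rho/\{1+\rho^2(1+|\xi|)^2\}\le C/(1+|\xi|)$ when the sum is over dyadic $\rho$. The Cauchy–Schwarz inequality in the Fourier domain therefore gives

$$\Big\|\sum_\rho T_{I,P,\rho}\Big\|_{(1/2)}^2\le C\sum_\rho\big(\rho^{-1}\|T_{I,P,\rho}\|_2^2+\rho\|T_{I,P,\rho}\|_{(1)}^2\big)\le CMh.\qquad∎$$

When $sp>1$, the rest of the proof uses only the following relations between $\lambda\in(0,\gamma]$ and $(s,p)$:

$$sp-1\ge\frac{\min(\lambda,1)}\gamma,\qquad\text{and}\qquad 1+s-\frac1p\ge\lambda\Big(1+\frac1{\gamma p}\Big)\ \text{ if }\lambda>1.\tag{6}$$

**First step.** Let $h=h(D_1)\asymp D_1^{1/\gamma}$. For large $C_2$, every $\rho\in\mathcal R_1$ satisfies $6\rho\le D_1$ and $N_\rho:=h\rho^{-1/\gamma}\ge1$. We claim that, for large $C_2$, also

$$\frac1{|\mathcal R_1|}\sum_{\rho\in\mathcal R_1}\frac{B(\rho)}{h\rho}\le\frac a{32}.\tag{7}$$

If $sp>1$, the left side is at most $Ch^{-1/p}r_1^{s-1/p}$. By (6), this is at most $CC_2^{-1/(\gamma p)}$ for $p<\infty$, and it tends to zero for $p=\infty$. If $sp=1$, Hölder's inequality over the scales bounds the left side by $Ch^{-1/p}J^{-1/q}\le CC_2^{-1/(\gamma p)}$. This proves (7), and we now fix $C_2$.

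At scale $\rho$, (4) involves at most $\exp\{C(N_\rho+\log n)\}$ statistics. By Lemma 5, each of them satisfies

$$P(|\hat\Delta-\Delta|>ah\rho/32)\le2\exp(-cnh\rho^{1+2\alpha})=2\exp(-cn\rho^\nu N_\rho).$$

There are three cases.

- If $\lambda<1$, then $n\rho^\nu=C_1^\nu$ and $N_\rho$ grows like a power of $n$.
- If $\lambda\ge1$, then $n\rho^\nu=C_1^\nu\log n$.
- If $sp=1$, then $n\rho^\nu\ge n^{1/2}$.

Hence, for large $C_1$, all these errors are at most $ah\rho/32$ with probability at least $1-n^{-2}$. We work on this event.

For $\varphi=\phi$, the curves $P$ in (4) satisfy $\rho/4\le P-\phi\le3\rho/4$. The left side of (4) is then at least $ah(1/4-1/16)$, so $\phi$ passes.

If $\|\varphi-\phi\|\ge D_1$, Lemma 4 gives an interval on which $|P-\phi|\ge D_1/2-3\rho/4\ge2\rho$ for every $\rho\in\mathcal R_1$. There the left side of (4) is at most $ah/16$, so $\varphi$ fails. Thus every curve that passes is within $D_1$ of $\phi$.

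**Second step.** Let $\lambda>1$, $\alpha\ge1/2$, $h=h(D_2)$ and $M=|\mathcal R_2|$. We have $D_2/D_1\to0$. Also, $r_2/D_1$ grows at least like a power of $n$, because $\lambda\nu'-\nu=(\lambda-1)(2+1/\gamma)>0$. In particular, $M\ge c\log n$ when $\alpha=1/2$.

For small $c_1$ we have $r_2\le h$, and by (6) every $\rho\in\mathcal R_2$ satisfies

$$B(\rho)\le Ch^{1-1/p}r_2^{1+s-1/p}\le Cc_1hD_2\le ahD_2/32.$$

Fix such a $c_1$. There are at most $n^C$ sums in (5). By Lemma 5, each differs from its mean by more than $MahD_2/32$ with probability at most

$$2\exp(-cnMhD_2^2r_2^{2\alpha-1})\le2\exp(-cC_3^{\nu'}\log n).$$

For large $C_3$, none does so with probability at least $1-n^{-2}$. We work on this event as well.

If $\varphi$ passed the first step, the curves $P^\pm=\varphi_{I,D_2/8}\pm D_2/4$ satisfy $|P^\pm-\phi|\le2D_1\le\rho$ on $I$. For $\varphi=\phi$ we also have $\pm(P^\pm-\phi)\ge D_2/8$, so $\phi$ passes by Lemma 5.

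If $\|\varphi-\phi\|\ge D_2$, then on some $I$ either $\phi-P^+\ge D_2/8$ throughout, or $P^--\phi\ge D_2/8$ throughout. The corresponding sum in (5) has the wrong sign, so $\varphi$ fails.

We have shown that

$$\sup_{\mathcal G}P(\|\hat\phi-\phi\|>C\delta_n)\le2n^{-2},\tag{8}$$

with $(\log n)^{-\gamma p/q}$ in place of $\delta_n$ when $sp=1$. Since the loss is at most one, both upper bounds follow.

### 5.2. Concealing an edge

Let $S$ be convolution in $z$ with $r^{-1}\eta(\cdot/r)$, where $r\le1$. Since $|1-\hat\eta(t)|\le C\min(1,|t|)^m$, assumption (2) gives

$$|\hat K(\xi)|\,|1-\hat\eta(r\xi_2)|\le C\max(|\xi_2|,r^{-1})^{-\alpha}\le Cr^\alpha.\tag{9}$$

For $D\le r$, splitting the following integral at $|t|=1/r$ and $|t|=1/D$ gives

$$V(D,r):=\int_{\mathbb R}\frac{\min(D,|t|^{-1})^2}{\max(|t|,r^{-1})^{2\alpha}}\,dt\le C\begin{cases}D^{1+2\alpha}&\text{if }\alpha<1/2,\\ D^2\{1+\log(r/D)\}&\text{if }\alpha=1/2,\\ D^2r^{2\alpha-1}&\text{if }\alpha>1/2.\end{cases}\tag{10}$$

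**Lemma 6** *Let $0<D\le h\le1$ and $0<r\le h$. Let $\phi_0,\phi_1\in\Sigma_\gamma\cap C^\infty$ agree outside an interval $I\subset[0,1]$ of length $h$. Suppose that on $I$,*

$$|\phi_e|\le CD,\qquad|\phi_e^{(i)}|\le C\min(D,r)\,r^{-i},\qquad e=0,1,\quad1\le i\le k.$$

*Put $\Lambda=H_{\phi_1}-H_{\phi_0}$ and $F=(2S-S^2)\Lambda$. Then*

$$\|F\|_{B^s_{p,q}}\le C\begin{cases}h^{1/p}r^{1/p-s}\min(1,D/r)&\text{if }sp>1,\\ h^{1/p}\{\log(2/r)\}^{1/q}&\text{if }sp=1.\end{cases}$$

*Moreover, $\|K(\Lambda-F)\|_2^2\le Chr^{1+2\alpha}$. If $D\le r$, then also $\|K(\Lambda-F)\|_2^2\le ChV(D,r)$.*

The images of the triples $(\phi_1,-aF,A_0)$ and $(\phi_0,0,A_0)$ differ by $a(\Lambda-F)=a(1-S)^2\Lambda$. The lemma thus bounds both the background needed to conceal a displacement and the signal that remains.

*Proof.* We have $\|\Lambda\|_p\le C(hD)^{1/p}$ and

$$\omega_1(\Lambda,t)_p\le C(ht)^{1/p}.\tag{11}$$

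For $t\ge h$, (11) follows from the bound on $\|\Lambda\|_p$. For $t<h$, a shift of length at most $t$ changes $\Lambda$ only within distance $Ct$ of the two graphs, over an interval of length $2h$. Since $F$ is the convolution of $\Lambda$ with a measure of bounded total variation norm, both bounds also hold for $F$.

Next,

$$F=\Theta\Big(\frac{z-\phi_1(y)}r\Big)-\Theta\Big(\frac{z-\phi_0(y)}r\Big),$$

where $\Theta$ is smooth and $\Theta'$ is supported in $[-2,2]$. The derivatives of $F$ of order $k$ vanish outside a set of area $Chr$, and they are bounded by $Cr^{-k}\min(1,D/r)$. For $\partial_z^kF$, this bound follows from the mean value theorem. In any other derivative, each term contains at least one factor $\phi_e^{(i)}/r$. Hence

$$\omega_k(F,t)_p\le C(t/r)^k(hr)^{1/p}\min(1,D/r).$$

We use this for $t\le r$. For $t>r$ we use (11) if $D>r$, and $\omega_k(F,t)_p\le C\|F\|_p\le C(hr)^{1/p}D/r$ if $D\le r$. Summing over dyadic $t$ proves the Besov bounds.

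Let $\Xi(t)=1\{t>0\}-\int_{-\infty}^t\eta$, which is bounded and supported in $[-1,1]$. Then

$$(1-S)\Lambda=G_{\phi_1}-G_{\phi_0},\qquad G_\phi(y,z)=1_I(y)\,\Xi\Big(\frac{z-\phi(y)}r\Big).\tag{12}$$

This function has squared norm at most $Chr$, so (9) gives the first bound on $K(\Lambda-F)$. For the second, the Fourier transform of $\Lambda(y,\cdot)$ at frequency $t$ is at most $C1_I(y)\min(D,|t|^{-1})$ in modulus. Apply (9) and Plancherel's theorem in $y$. ∎

### 5.3. Lower bound in Theorem 1 for $\lambda<1$

Let $\beta=(1+\gamma)/2$ and $N=2^J$, where $J$ is now any positive integer. With independent variables $U_{j,l}$, uniform on $[-1,1]$, define

$$X(t)=\sum_{j=0}^{J-1}\sum_{l=1}^{2^{J-j}-1}2^{j\beta}U_{j,l}\,\chi(2^{-j}t-l).$$

This random curve vanishes outside $[0,N]$ and satisfies $|X|\le CN^\beta$.

**Lemma 7** *Let $X'$ be an independent copy of $X$, and let $b\ge1$. The Lebesgue measure $\mathcal L$ of $\{t\in[0,N]:|X(t)-X'(t)|\le b\}$ satisfies $E\mathcal L^v\le v!\,(Cb)^v$ for all integers $v\ge1$. The constant $C$ depends only on $\beta$.*

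*Proof.* Condition on $X'$. Fix $0=t_0<t_1<\dots<t_v<N$, and put $d_i=\min(t_i-t_{i-1},N-t_i)$.

For each $i$ with $d_i\ge2$, choose $j_i$ with $2^{j_i+1}\le d_i<2^{j_i+2}$, and let $l_i$ be an integer nearest to $2^{-j_i}t_i$. The bump $\chi(2^{-j_i}t-l_i)$ equals one at $t_i$, and $[(l_i-1)2^{j_i},(l_i+1)2^{j_i}]\subset(t_{i-1},N)$. Therefore $U_{j_i,l_i}$ enters $X(t_i)$ with coefficient $2^{j_i\beta}$, and it does not enter $X(t_1),\dots,X(t_{i-1})$.

Integrating these variables in decreasing order of $i$ gives

$$P\big(|X(t_i)-X'(t_i)|\le b\text{ for all }i\big)\le\prod_{i:\,d_i\ge2}b\,2^{-j_i\beta}\le\prod_{i=1}^vCb\,(1+d_i)^{-\beta}.$$

Now $(1+d_i)^{-\beta}\le(1+t_i-t_{i-1})^{-\beta}+(1+N-t_i)^{-\beta}$, and the integral of the right side over $t_i\in(t_{i-1},N)$ is at most $2/(\beta-1)$. Integrate successively over $t_v,\dots,t_1$, and multiply by the $v!$ orderings. ∎

**The two priors.** We choose small constants $\kappa_1,\kappa_2,\kappa_3$, in this order. Let

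$$r=\kappa_3n^{-1/\nu},\qquad\ell=r^{1/\gamma},\qquad h=N\ell\in(\kappa_2r^{sp-1}/2,\ \kappa_2r^{sp-1}],\qquad D=h^\gamma=rN^\gamma,$$

where $N$ is a power of two. Since $0<sp-1<1/\gamma$, we have $h\to0$ and $N\to\infty$. Define

$$\phi_\pm(y)=\kappa_1\{\pm D\chi(2y/h-1)+rX(y/\ell)\}.$$

Level $j$ of $rX(y/\ell)$ consists of bumps of scale $2^j\ell$ and height at most $2^{-j(\gamma-\beta)}(2^j\ell)^\gamma$. At most two of them overlap at any point. The Hölder norms of the levels are therefore summable, and $\phi_\pm\in\Sigma_\gamma$ for small $\kappa_1$.

Since $r\le2^j\ell\le1$, the same summation gives $|\phi_\pm^{(i)}|\le Cr^{1-i}$ for $1\le i\le k$. Moreover, $|rX|\le CrN^\beta=o(D)$. Hence $|\phi_\pm|\le CD$, and

$$\pm\phi_\pm\ge\kappa_1D/2\quad\text{on }[h/4,3h/4].\tag{13}$$

Apply Lemma 6 with $I=[0,h]$, $\phi_0=0$ and $\phi_1=\phi_\pm$. The resulting functions $F_\pm$ have Besov norm at most $C(hr^{1-sp})^{1/p}\le C\kappa_2^{1/p}$. For small $\kappa_2$, every realization of $(\phi_\pm,-aF_\pm,A_0)$ therefore belongs to $\mathcal G$. Let $\bar P_\pm$ be the corresponding mixtures of the laws of $Y$.

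**Distance between the mixtures.** Put $\Gamma=aK(1-S)$. By (12), the drift in (1) equals

$$g_*+\Gamma G_{\phi_\pm},\qquad g_*=K(A_0H_0)-\Gamma G_0.$$

The function $g_*$ is deterministic and is the same for both signs. Let $P_*$ be the law of $Y$ with drift $g_*$.

Let $G$ and $G'$ be independent copies of $G_{\phi_\pm}$, for a fixed sign. For every integer $v\ge1$,

$$E\langle\Gamma G,\Gamma G'\rangle^v=\|\Gamma^{\otimes v}E\,G^{\otimes v}\|^2\le\|\Gamma\|^{2v}E\langle G,G'\rangle^v.$$

By (9), $\|\Gamma\|\le Cr^\alpha$. The supports of $G$ and $G'$ meet only where the two edges are within $2r$ of each other. Thus $|\langle G,G'\rangle|\le Cr\ell\mathcal L$, where $\mathcal L$ is as in Lemma 7 with $b=2/\kappa_1$. Since $nr^{1+2\alpha}\ell=\kappa_3^\nu$, we obtain

$$E_*\Big(\frac{d\bar P_\pm}{dP_*}\Big)^2=E\exp(n\langle\Gamma G,\Gamma G'\rangle)\le E\exp(C\kappa_3^\nu\mathcal L)\le\sum_{v\ge0}(C\kappa_3^\nu)^v\le\frac54$$

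for small $\kappa_3$. Each $\bar P_\pm$ is then within $1/4$ of $P_*$ in total variation. Consequently, the two error probabilities of any test between $\bar P_+$ and $\bar P_-$ sum to at least $1/2$.

Apply this to the sign of $\hat\phi(h/2)$, for an arbitrary estimator $\hat\phi$. By (13), $\mathcal M_n(\mathcal G)\ge cD\ge cn^{-\lambda/\nu}$, as required.

Using instead the sign of $\int_{h/4}^{3h/4}\hat\phi$ gives the lower bound $chD\asymp n^{-(\gamma+1)(sp-1)/\nu}$ for the area. For $\alpha=0$ this is the bound in Remark 3.

### 5.4. Lower bound in Theorem 1 for $\lambda\ge1$

Define the Prouhet–Thue–Morse signs $e_l$ by $\sum_{l<2^m}e_lt^l=\prod_{j<m}(1-t^{2^j})$, and put

$$\chi_*(t)=\sum_{l=0}^{2^m-1}e_l\,\chi(2^{m+1}t-2l-1).$$

This function is supported in $(0,1)$. Let $D=\kappa_5\delta_n$, $M=\lfloor\kappa_4D^{-1/\gamma}\rfloor$ and $h=1/M$. Set

$$\phi_0(y)=D\sum_{i=1}^M\chi_*(y/h-i+1).$$

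For $1\le i\le M$, obtain $\phi_i$ by reversing the sign of the $i$th summand. Fix $\kappa_4$ small enough that all these curves belong to $\Sigma_\gamma$. Their mutual distances equal $2D$. Let $\Lambda_i=H_{\phi_i}-H_{\phi_0}$, and use the contrast $A_0$ throughout.

**Case $1\le\lambda<\gamma$.** Here $1+s-1/p=\lambda\{1+1/(\gamma p)\}$. Take $r=C_4D^{1/\lambda}$ with $C_4\ge1$, so that $D\le r\le h$. Lemma 6 applies to each pair $(\phi_0,\phi_i)$. It gives functions $F_i$ of Besov norm at most

$$Ch^{1/p}Dr^{-(1+s-1/p)}\le C/C_4.$$

For a fixed large $C_4$, we may therefore give $\phi_i$ the background $-aF_i$, and $\phi_0$ the background zero.

**Case $\lambda=\gamma$.** Take all backgrounds equal to zero, and put $r=h$. The function $\Lambda_i$ is a sum of $2^m$ equally spaced translates of the indicator of one set of area $O(Dh)$, with signs $e_l$. By the product formula defining these signs,

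$$|\hat\Lambda_i(\xi)|\le CDh(h|\xi|)^m.$$

Since $m\ge\alpha$, the frequencies $|\xi|\le1/h$ contribute at most $CD^2h^{2\alpha}\le ChV(D,h)$ to $\|K\Lambda_i\|_2^2$. At the other frequencies, $|\hat K(\xi)|\le C\max(|\xi_2|,1/h)^{-\alpha}$. As in Lemma 6, they contribute at most $ChV(D,h)$.

**Conclusion.** In both cases $r\asymp D^{1/\lambda}$, and the laws $P_i$ of $Y$ satisfy

$$\mathrm{KL}(P_i,P_0)=\frac n2\|K(g_i-g_0)\|_2^2\le CnD^{1/\gamma}V(D,r).$$

By (3) and (10), the right side is at most $C\kappa_5\log n$ for $\kappa_5\le1$. Also, $\log M\ge c\log n$. For small $\kappa_5$, all these divergences are thus at most $(\log M)/16$.

By Theorem 2.5 of Tsybakov (2009), this bound implies that every estimator errs by at least half the mutual distance, with probability bounded away from zero, under some $P_i$. Hence $\mathcal M_n(\mathcal G)\ge c\delta_n$. This completes the proof of Theorem 1. ∎

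### 5.5. Lower bounds in Theorem 2

Take

$$\phi_0=0,\qquad\phi_1(y)=\kappa_1h^\gamma\chi(2y/h-1),\tag{14}$$

with $\kappa_1$ small enough that $\phi_1\in\Sigma_\gamma$. Lemma 6 applies with $D=h^\gamma$ and any $r\le D$.

Let $sp=1$ and $q<\infty$. Choose $r=1/n$ and $h=\kappa_6(\log n)^{-p/q}$. For small $\kappa_6$, both $(\phi_0,0,A_0)$ and $(\phi_1,-aF,A_0)$ belong to $\mathcal G$. The Kullback–Leibler divergence between their laws is at most $Cnhr^{1+2\alpha}$, which tends to zero. Therefore $\mathcal M_n(\mathcal G)\ge ch^\gamma$, which is the required bound.

Let $sp<1$, or let $sp=1$ and $q=\infty$. Then (11) gives $\|\Lambda\|_{B^s_{p,q}}\le Ch^{1/p}$. For a small fixed $h$, the triples $(\phi_0,0,A_0)$ and $(\phi_1,-a\Lambda,A_0)$ belong to $\mathcal G$ and have the same image $g$. ∎

### 5.6. Proof of Theorem 3

For the first part, we order the classes and construct estimators $\hat\phi_i$ that satisfy (8), with $\delta_{n,i}$, on every $\mathcal G_j$ with $j\ge i$.

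- If $(s,p,q)$ is common, order the classes by increasing $\gamma_i$, and construct $\hat\phi_i$ with $2L$ in place of $L$. The enlarged class contains $\mathcal G_j$ for all $j\ge i$.
- If $\gamma$ is common, order the classes by increasing $\lambda_i$. Then (6) holds with $\lambda=\lambda_i$ and $(s,p)=(s_j,p_j)$ for all $j\ge i$. Section 5.1 applies once $k$ and the tuning constants are chosen to suit all these finitely many classes.

We now use the method of Lepski (1991). Take the largest $i$ for which the balls

$$\{\varphi:\ \|\varphi\|\le1/2,\ \|\varphi-\hat\phi_l\|\le C\delta_{n,l}\},\qquad l\le i,$$

have a common point, and let the estimator be such a point. Under $\mathcal G_j$, the true edge belongs to the first $j$ balls with probability $1-O(n^{-2})$. On that event the error is at most $2C\delta_{n,j}$. This proves the first part.

For the second part, both classes have $\lambda_i\ge1$, and $\nu_2<\nu_1$. The two upper bounds therefore follow from Theorem 1.

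For the lower bound, use (14) with $\gamma=\gamma_1$ and

$$r=n^{-1/(s_2p_2+2\alpha)},\qquad h=\kappa_7r^{s_2p_2-1}.$$

Since $\gamma_1(s_2p_2-1)<1$, we have $r\le h^{\gamma_1}$ for large $n$. By Lemma 6, for small $\kappa_7$,

$$(\phi_1,0,A_0)\in\mathcal G_1,\qquad(\phi_0,aF,A_0)\in\mathcal G_2.$$

The two images differ by $a(\Lambda-F)$. The Kullback–Leibler divergence between their laws is thus at most $Cnhr^{1+2\alpha}=C\kappa_7$. Hence $\mathcal M_n(\mathcal G_1\cup\mathcal G_2)\ge ch^{\gamma_1}\ge cn^{-\theta}$.

Finally, $t\mapsto\gamma_1t/(t+1+2\alpha)$ is strictly increasing and equals $1/\nu_1$ at $t=1/\gamma_1$. Since $s_2p_2-1<1/\gamma_1$, we have $\theta<1/\nu_1$. ∎
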